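# ADAPTATION TO AN UNKNOWN NORM AND BREGMAN DIVERGENCE IN SOLVING MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

UDC 517.988

**Abstract.** *A Popov-type method is constructed for variational inequalities with monotone operators on a convex compact subset of a finite-dimensional space. It evaluates the operator once per iteration and is given no norm, Bregman divergence, or Lipschitz constant. Its averaged output satisfies the standard $O(1/N)$ estimate for Lipschitz-continuous operators in all norms and for all strongly convex distance generating functions simultaneously, up to a factor of the order of the squared UMD constant of the feasible set. This factor is dimension-free for $\ell_p$ and Schatten balls with fixed $1<p<\infty$, and is $O(\ln^2m)$ for cubes, simplices, and spectral-norm balls of size $m$. Only operator evaluations are counted. The auxiliary step is an explicit convex program for simplices and symmetric polytopes given by inequalities, and is implicit in general. Some loss is unavoidable even for randomized methods: at least $(\ln m)^{1-o(1)}$ along a sequence of simplices and $m^{1/4-o(1)}$ along a sequence of polytopes in $\mathbb R^m$.*

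**Keywords:** *variational inequality, monotonicity, Bregman divergence, adaptive method, Popov method, UMD constant, Ky Fan inequality, lower complexity bound.*

## INTRODUCTION

Convex–concave games and many equilibrium models lead to variational inequalities with monotone operators [1]. The basic tools for solving them are the methods of Korpelevich [2] and Popov [3] and their non-Euclidean versions [4–6]. The user of such a version selects a norm and a function that is $\sigma$-strongly convex in this norm. After $N$ iterations the gap is $O(LR/(\sigma N))$, where $L$ is the Lipschitz constant of the operator in the selected norm and $R$ is the oscillation of the function on the feasible set. Nomirovskii, Rublyov, and Semenov [6] proved an estimate of this type for a two-stage method with one operator evaluation per iteration. They stressed the benefit of choosing the distance well, and asked for an adaptive method that does not need $L$.

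For a fixed norm, adaptation to $L$ is now well developed [7–10]. However, the best norm and divergence also depend on the unknown operator, and a wrong choice can multiply the estimate by the dimension. Methods of the AdaGrad type [11, 12] adapt within special families of Euclidean norms, such as diagonal ones. The universality theorem [13] supplies a nearly optimal divergence for online learning when the class of gradients is prescribed. Area convexity [14] improves on strongly convex regularizers in box–simplex games, but it uses the entries of the matrix. Rates faster than $1/N$ are known for particular problem classes [15, 16]; these are not considered here.

The present paper asks whether one method can compete with all norms and divergences at once. Let $\Lambda(A)$ be the infimum of $LR/\sigma$ over all choices. For every convex compact set $C$, we construct a method that depends on $C$ alone and has gap $O(\beta(C)^2\Lambda(A)/N)$ for every monotone Lipschitz-continuous operator $A$. Here $\beta(C)$ is the UMD constant (the unconditionality constant of martingale differences) of the norm with unit ball $C-C$. It is at most logarithmic in the dimension for simplices and for $\ell_p$ and Schatten balls. The same method adapts to Hölder continuity. For some affine operators, its estimate is better than the standard estimate for every fixed divergence. We also prove that on certain polytopes every method must lose a power of the dimension. These results concern the number of operator evaluations, and we do not claim that the auxiliary step is efficiently computable for general $C$.

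The closest earlier idea is due to Foster, Rakhlin, and Sridharan [17]. They applied Burkholder's functions [18] to randomly signed sums of gradients and bounded the regret of online learning in UMD spaces by the empirical Rademacher complexity. This suits bounded operators and the rate $N^{-1/2}$. The rate $1/N$ also requires control of the displacements of the iterates in the unknown norm. We obtain it by applying a function of Burkholder type to the displacements themselves. The regularizer then depends on the point being computed, and the step becomes a Ky Fan inequality.

## PROBLEM STATEMENT AND ALGORITHM DESCRIPTION

Let $E$ be a finite-dimensional real linear space, and write $(a,x)$ for the pairing of $a\in E^*$ and $x\in E$. Throughout the paper:

- $C\subset E$ is convex, compact, and has more than one point;
- $A:C\to E^*$ is monotone, i.e., $(Ax-Ay,x-y)\ge0$ for all $x,y\in C$.

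The problem is to find
$$x\in C:\quad (Ax,y-x)\ge0\quad\forall\,y\in C. \tag{1}$$
The accuracy of a point $z\in C$ is measured by the gap function $G(z)=\sup_{u\in C}(Au,z-u)\ge 0$. A method knows $C$ and may evaluate $A$ at points of $C$. The letter $c$ denotes positive absolute constants, which may differ from one occurrence to another.

A *geometry* on $C$ consists of a norm $\|\cdot\|$ on $E$, a number $\sigma>0$, and a bounded convex function $\varphi:C\to\mathbb R$ such that
$$\varphi\Big(\frac{x+y}2\Big)\le\frac{\varphi(x)+\varphi(y)}2-\frac\sigma8\|x-y\|^2\quad\forall\,x,y\in C. \tag{2}$$
Put $R=\sup_C\varphi-\inf_C\varphi$. Let
$$\Lambda(A)=\inf\frac{LR}{\sigma},$$
where the infimum is over all geometries and all $L$ such that $\|Ax-Ay\|_*\le L\|x-y\|$ on $C$.

**Remark 1.** If $V$ is the Bregman divergence of a $\sigma$-strongly convex function, then $V(\cdot,x_1)$ satisfies (2). For $x_1\in C$, its oscillation is $\max_{y\in C}V(y,x_1)$. Hence the bound in [6, Theorem 2] is at least $\Lambda(A)/N$ for every norm and divergence.

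The algorithm uses only objects determined by $C$. Let $E_0$ be the linear span of $C-C$, and let $|\cdot|$ be the norm on $E_0$ with unit ball $C-C$. For a finite sequence $D=(d_1,\dots,d_k)$ in $E_0$, put
$$\rho(D)=\Big(\mathbb E\,\Big|\sum_{j=1}^k\varepsilon_jd_j\Big|^2\Big)^{1/2},\qquad\rho(\varnothing)=0,$$
where the $\varepsilon_j$ are independent uniform signs. This is a norm on $E_0^k$, invariant under permutations and sign changes of the terms. Denoting concatenation by a comma, we obtain from the Jensen and Minkowski inequalities
$$\rho(D)\le\rho(D,D')\le\rho(D)+\rho(D'). \tag{3}$$

A real function $\Phi(D;x)$ of a finite sequence $D$ and a point $x\in C$ is called *admissible*, with constant $\beta\ge1$ and initial point $y_0\in C$, if it has the following three properties.

- (A1) $\Phi(D;x)\le1-\rho(D)/\beta$ for all $D$ and $x\in C$.
- (A2) $\Phi(x-y_0;x)\ge-1/4$ for all $x\in C$.
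- (A3) For all $D$, $y'\in C$, and $a\in E^*$, there is $y\in C$ such that, with $D'=(D,y-y')$,
$$(a,w-y)+\Phi(D',w-y;w)-\Phi(D';y)\ge0\quad\forall\,w\in C. \tag{4}$$

The next section constructs such a function for every $C$.

**Algorithm 1. The Popov-type method with a trajectory-dependent regularizer.** Fix an admissible function $\Phi$. Calculate $Ay_0$ and put $\mu=0$.

**Step 0.** Begin a new cycle: put $n=1$ and $D_0=\varnothing$.

**Step 1.** Put $a_n=\sum_{j=1}^{n-1}Ay_j+Ay_{n-1}$. Find $y_n\in C$ such that, with $D_n=(D_{n-1},y_n-y_{n-1})$,
$$(a_n,w-y_n)+\mu\big[\Phi(D_n,w-y_n;w)-\Phi(D_n;y_n)\big]\ge0\quad\forall\,w\in C. \tag{5}$$

**Step 2.** Calculate $Ay_n$ and
$$\mathcal E_n=\sum_{j=1}^{n-1}(Ay_j-Ay_{j-1},y_j-y_{j+1})+\max_{u\in C}(Ay_n-Ay_{n-1},y_n-u).$$

**Step 3.** If $\mathcal E_n<\mu$, put $n:=n+1$ and go to Step 1. Otherwise, put $\mu:=2\mathcal E_n$ and go to Step 0.

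The output $z_N$ is the arithmetic mean of the first $N$ points produced at Step 1, counted over all cycles. The first $N$ iterations use $N+1$ operator evaluations.

**Remark 2.** Problem (5) needs no new values of $A$. For $\mu>0$ it is solvable by (A3), and for $\mu=0$ it is a linear minimization over $C$. The vector $a_n$ is Popov's extrapolation in its dual averaging form [3, 19].

## CONSTRUCTION OF ADMISSIBLE FUNCTIONS

All martingales below have finitely many steps and are defined on finite probability spaces. For $M=(M_0,\dots,M_k)$, write $\Delta M=(M_1-M_0,\dots,M_k-M_{k-1})$. For a normed space $X$ and $1<p<\infty$, the UMD constant $\beta_p(X)$ is the least number such that
$$\mathbb E\Big\|\sum_{j=1}^k\theta_j(M_j-M_{j-1})\Big\|_X^p\le\beta_p(X)^p\,\mathbb E\|M_k\|_X^p$$
for all $X$-valued martingales with $M_0=0$ and all fixed signs $\theta_j$ [20].

Put $\beta(C)=\beta_2(E_0,|\cdot|)$. John's theorem gives $1\le\beta(C)\le\sqrt{\dim E_0}$. Averaging over the signs, we get
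$$\mathbb E\,\rho(\Delta M)\le\beta(C)\,(\mathbb E|M_k|^2)^{1/2}\quad\text{if }M_0=0. \tag{6}$$

**LEMMA 1.** For every $y_0\in C$, there is an admissible function with constant $\beta=\beta(C)$.

**Proof.** Following Burkholder's extremal construction [18, 20], define for $x\in y_0+E_0$
$$\Phi(D;x)=\inf_M\ \mathbb E\Big[|M_k|^2-\frac1\beta\rho(D,\Delta M)\Big],$$
where $M$ ranges over the $E_0$-valued martingales with $M_0=x-y_0$. The constant martingale gives (A1), since $|x-y_0|\le1$ on $C$.

Let $M$ be any such martingale and let $\varepsilon$ be an independent uniform sign. Then $(0,\varepsilon M_0,\dots,\varepsilon M_k)$ is a martingale. By (6), $\mathbb E\rho(x-y_0,\Delta M)\le\beta t$, where $t^2=\mathbb E|M_k|^2$. Since $t^2-t\ge-1/4$, we obtain (A2). Together with (3), the same argument gives $\Phi(D;x)\ge-1/4-\rho(D)/\beta$, so $\Phi$ is finite on $y_0+E_0$.

Let $x=\sum_it_iw_i$ be a convex combination. A martingale can jump from $x-y_0$ to $w_i-y_0$ with probability $t_i$ and then follow an almost optimal martingale for $\Phi(D,w_i-x;w_i)$. Therefore,
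$$\Phi(D;x)\le\sum_it_i\Phi(D,w_i-x;w_i)\le\sum_it_i\Phi(D;w_i), \tag{7}$$
where the second inequality follows from (3). Thus $\Phi(D;\cdot)$ is finite and convex on $y_0+E_0$, and hence continuous. Replacing a term $d$ of $D$ by $d'$ changes $\Phi$ by at most $|d-d'|/\beta$. Consequently, $\Phi$ is jointly continuous when the length of $D$ is fixed.

Denote the left-hand side of (4) by $H(y,w)$. The sets $K_w=\{y\in C:H(y,w)\ge0\}$ are compact. If $y=\sum_it_iw_i$ with $w_i\in C$, then (7), applied to $D'=(D,y-y')$, gives $\sum_it_iH(y,w_i)\ge0$. Hence the convex hull of any finite family $w_i\in C$ is covered by the sets $K_{w_i}$. By the Knaster–Kuratowski–Mazurkiewicz–Fan lemma [21], compact sets with this covering property have a common point. This point satisfies (4). ■

For the basic polyhedral sets, the construction can be made explicit.

**LEMMA 2.** Let $C$ be a bounded polytope $\{x:|(b_i,x)|\le1,\ i=1,\dots,m\}$, the standard simplex in $\mathbb R^m$, or a product of two such sets. Then there is an admissible function with $\beta=24\ln(3m)$ for which (4) is solved by minimizing an explicit convex function over $C$.

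**Proof.** Write $x_i=(b_i,x)$ for the polytope, and use the usual coordinates for the simplex. Put
$$v_i(D)=\sum_j(d_j)_i^2,\qquad F(D;x)=\sum_{i=1}^mU(x_i,v_i(D)).$$
In each case we choose $U$ so that
$$U(t+d,v+d^2)\ge U(t,v)+U_t(t,v)\,d \tag{8}$$
and the functions $\chi_i(t)=U_t\big(t,v_i(D)+(t-y_i')^2\big)$ are increasing. Here $U_t$ is the partial derivative in the first argument. Consider the convex program
$$\min_{y\in C}\Big\{(a,y)+\sum_{i=1}^m\int_0^{y_i}\chi_i(t)\,dt\Big\}. \tag{9}$$
Its optimality condition and (8) give (4) for $F$. After rescaling $a$, property (A3) follows for every $\Phi=c_1+c_2F$ with $c_2>0$.

*The symmetric polytope.* Take $y_0=0$ and $U(t,v)=e^{v/4}(t^2-2)$. For $|t|\le 1$ and $|t+d|\le1$, the difference between the two sides of (8) is
$$e^{v/4}\big[d^2-(e^{d^2/4}-1)(2-(t+d)^2)\big].$$
It is nonnegative because $e^s-1\le2s$ on $[0,1]$. The derivative $\chi_i'(t)$ has the sign of $2+t(t-y_i')>0$.

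Put $\Phi=7/4+F/m$. Inequality (8) with $t=v=0$ gives (A2). Let $W=m^{-1}\sum_ie^{v_i(D)/4}\ge1$. Then $\Phi\le7/4-W\le1-W/4$, and
$$\bar v:=\max_iv_i(D)\le4\ln(mW)\le4W\ln(3m).$$
If $\bar v>0$, the Rademacher sums $S_i=\sum_j\varepsilon_j(d_j)_i$ satisfy the sub-Gaussian bound $\mathbb E\exp(S_i^2/(4\bar v))\le\sqrt2$. Since $|x|=\frac12\max_i|x_i|$, Jensen's inequality yields $\rho(D)^2\le\bar v\ln(\sqrt2m)$, which also holds when $\bar v=0$. Thus $\rho(D)\le2W\ln(3m)$, and (A1) holds with $\beta=8\ln(3m)$.

*The simplex.* Let $y_0$ be the barycenter and let $U(t,v)=6t\ln t-\sqrt{t^2+v}$. We check (8) for $t>0$ and $t+d\ge0$. With $s=\sqrt{t^2+v}$, it reads
$$\sqrt{s^2+2td+2d^2}-s-\frac{td}s\le6\Big[(t+d)\ln\frac{t+d}t-d\Big].$$
By Taylor's formula, the right-hand side is at least $3d^2/\max\{t,t+d\}$. If $d\le t$, this is at least $3d^2/(2t)$, while the left-hand side is at most $d^2/s\le d^2/t$. If $d>t$, it is at least $3d/2$, while the left-hand side is at most $\sqrt2\,d$ by the triangle inequality.

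Next, $\chi_i(t)=6(1+\ln t)-t/s_i(t)$, where $s_i(t)^2=t^2+v_i(D)+(t-y_i')^2$. Since $s_i(t)\ge t$ and $|s_i'(t)|\le\sqrt2$, we have $\chi_i'(t)\ge(5-\sqrt2)/t>0$. Also $\chi_i(t)\to-\infty$ as $t\downarrow0$. Hence the solution of (9) has positive coordinates, and (8) applies at that point.

Put $\Phi=F/(24\ln m+4)$. Summing (8) with $t=1/m$ and $v=0$ gives $F(x-y_0;x)\ge-6\ln m-1$, which is (A2). Here $|\cdot|=\frac12\|\cdot\|_1$, so Minkowski's inequality gives $F\le-\sum_i\sqrt{v_i(D)}\le-2\rho(D)$. Thus (A1) holds with $\beta=12\ln m+2$.

*The product.* Take the mean of the two admissible functions. Problem (4) splits into two independent problems, and $\rho$ is at most the sum of its values on the factors. The mean is therefore admissible with twice the larger constant. ■

**Remark 3.** For the symmetric polytope, (9) increases the weight of a constraint according to the movement along its normal. A related rule for diagonal step sizes is used in [12].

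## THE BASIC INEQUALITY FOR THE ITERATES

The next lemma replaces the usual estimate of the Bregman divergence to a solution. Its negative term controls all displacements in a cycle together.

**LEMMA 3.** At iteration $n$ of a cycle with parameter $\mu$,
$$0\le\max_{u\in C}\sum_{j=1}^n(Ay_j,y_j-u)\le\mu\Big(\frac54-\frac{\rho(D_n)}\beta\Big)+\mathcal E_n. \tag{10}$$

**Proof.** Let $\bar y$ be the mean of $y_1,\dots,y_n$. Monotonicity gives
$$\sum_j(Ay_j,y_j-\bar y)\ge\sum_j(A\bar y,y_j-\bar y)=0,$$
which proves the left inequality.

Fix $u\in C$. Put $h_j=y_j-y_{j+1}$ for $j<n$, $h_n=y_n-u$, and $\Phi_j=\Phi(D_j;y_j)$. For $j<n$, inequality (5) at iteration $j$ with $w=y_{j+1}$ gives
$$(a_j,h_j)\le\mu(\Phi_{j+1}-\Phi_j).$$
At iteration $n$, take $w=u$ and use (A1) and (3):
$$(a_n,h_n)\le\mu\big(1-\rho(D_n)/\beta-\Phi_n\big).$$
Adding these inequalities and using $\Phi_1\ge-1/4$, we obtain
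$$\sum_{j=1}^n(a_j,h_j)\le\mu\Big(\frac54-\frac{\rho(D_n)}\beta\Big).$$
Now $a_j=\sum_{i=1}^jAy_i-(Ay_j-Ay_{j-1})$ and $\sum_{j=i}^nh_j=y_i-u$. Therefore,
$$\sum_{j=1}^n(Ay_j,y_j-u)=\sum_{j=1}^n(a_j,h_j)+\sum_{j=1}^n(Ay_j-Ay_{j-1},h_j).$$
The last sum is at most $\mathcal E_n$, and (10) follows. ■

## EFFICIENCY ESTIMATES OF ALGORITHM 1

We first give an estimate that refers to no geometry. Define
$$\Omega_N(r)=\sup\sum_{j=1}^k(Ax_j-Ax_j',h_j),$$
where the supremum is over $k\le N$, $x_j,x_j'\in C$, and $h_j\in E_0$ such that
$$\rho(x_1-x_1',\dots,x_k-x_k')\le r,\qquad\rho(h_1,\dots,h_k)\le r. \tag{11}$$

**THEOREM 1.** Let $C$ be convex and compact, let $A$ be monotone on $C$, and let $\Phi$ be admissible with constant $\beta$. Then, for every $N\ge1$, the output of Algorithm 1 satisfies
$$G(z_N)\le\frac{8\,\Omega_N(5\beta)}N.$$

**Proof.** Write $\Omega=\Omega_N(5\beta)$ and assume that it is finite. Consider one of the first $N$ iterations, with number $n$ in its cycle. We claim that $\mathcal E_n\le\Omega$.

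If $n\ge2$, the cycle has not ended earlier, so $\mu>\mathcal E_1\ge0$ and $\mathcal E_{n-1}<\mu$. Inequality (10) at iteration $n-1$ then gives
$$\rho(D_{n-1})\le\tfrac94\beta.$$
This also holds for $n=1$. Take $u$ attaining the maximum in $\mathcal E_n$, and define $h_j$ as in Lemma 3. Differences of points of $C$ have norm at most one, so (3) yields
$$\rho(D_n)\le\tfrac94\beta+1,\qquad\rho(h_1,\dots,h_n)\le\rho(D_n)+1\le\tfrac94\beta+2.$$
Both numbers are at most $5\beta$. Since $\mathcal E_n=\sum_j(Ay_j-Ay_{j-1},h_j)$, the claim follows.

Suppose that the first $N$ iterations belong to cycles with parameters $\mu_1=0,\mu_2,\dots,\mu_I$. Step 3 and the claim give $\mu_{i+1}\ge2\mu_i$ and $\mu_I\le2\Omega$. Hence $\sum_i\mu_i\le4\Omega$.

Fix $u\in C$. By (10), the sum of $(Ay,y-u)$ over the points $y$ of cycle $i<I$ is at most $\frac54\mu_i+\frac12\mu_{i+1}$. For the last, possibly incomplete, cycle it is at most $\frac54\mu_I+\Omega$. The sum over all $N$ points is therefore at most
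$$\tfrac74\sum_i\mu_i+\Omega\le8\Omega.$$
By monotonicity, the same sum is at least $N(Au,z_N-u)$. ■

The single quantity $\rho$ controls displacements in every geometry. The proof uses the classical link between uniform convexity and martingale cotype [22].

**LEMMA 4.** For every geometry on $C$ and every sequence $D=(d_1,\dots,d_k)$ in $E_0$,
$$\sum_{j=1}^k\|d_j\|^2\le\frac{96R}\sigma\,\rho(D)^2. \tag{12}$$

**Proof.** Adding a constant, assume that $0\le\varphi\le R$. On $C-C$, define
$$\psi(z)=\inf\{\varphi(x)+\varphi(y):x,y\in C,\ x-y=z\}\in[0,2R].$$
If $z\pm d=x_\pm-y_\pm$ with $x_\pm,y_\pm\in C$, then $\|x_+-x_-\|^2+\|y_+-y_-\|^2\ge2\|d\|^2$. Applying (2) to both pairs and taking infima, we get
$$\frac{\psi(z+d)+\psi(z-d)}2-\psi(z)\ge\frac\sigma4\|d\|^2\quad\text{whenever }|z\pm d|\le1. \tag{13}$$

By homogeneity, we may assume that $\rho(D)=1/3$. Then $|d_j|\le1/3$ for all $j$. Let $S_j=\sum_{i\le j}\varepsilon_id_i$, and let $\tau$ be the first index with $|S_j|>2/3$, or $\infty$ if there is none. Doob's maximal inequality for the submartingale $|S_j|^2$ gives $\mathbb P(\tau\le k)\le1/4$.

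On the event $\{\tau\ge j\}$, which does not depend on $\varepsilon_j$, we have $|S_{j-1}\pm d_j|\le1$. Thus (13) implies
$$2R\ge\mathbb E\,\psi(S_{\min\{\tau,k\}})-\psi(0)\ge\frac\sigma4\sum_j\mathbb P(\tau\ge j)\|d_j\|^2\ge\frac{3\sigma}{16}\sum_j\|d_j\|^2.$$
This is (12) for $\rho(D)=1/3$. ■

We can now prove the main result. For a linear operator $B:E\to E^*$, put $|B|=\max\{(Bx,y):x,y\in C-C\}$.

**THEOREM 2.** Let the assumptions of Theorem 1 hold. Take any geometry on $C$, any linear operator $B$, and any $\nu\in[0,1]$ and $L\ge0$ such that
$$\|Ax-Ay-B(x-y)\|_*\le L\|x-y\|^\nu\quad\text{for all distinct }x,y\in C.$$
Then Algorithm 1, which uses none of these data, satisfies for every $N\ge1$
$$G(z_N)\le\frac{200\beta^2|B|}N+8L\Big(\frac{2400\beta^2R}{\sigma N}\Big)^{(1+\nu)/2}. \tag{14}$$
In particular, if $A$ is Lipschitz-continuous and $\Phi$ is the function from Lemma 1, then
$$G(z_N)\le c\,\beta(C)^2\,\frac{\Lambda(A)}N. \tag{15}$$

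**Proof.** Take sequences satisfying (11), and put $d_j=x_j-x_j'$. By orthogonality of the signs and the Cauchy–Schwarz inequality,
$$\sum_j(Bd_j,h_j)=\mathbb E\Big(B\sum_j\varepsilon_jd_j,\ \sum_j\varepsilon_jh_j\Big)\le|B|r^2.$$
By Hölder's inequality and Lemma 4,
$$\begin{aligned}\sum_j(Ax_j-Ax_j'-Bd_j,h_j)&\le LN^{(1-\nu)/2}\Big(\sum_j\|d_j\|^2\Big)^{\nu/2}\Big(\sum_j\|h_j\|^2\Big)^{1/2}\\&\le LN^{(1-\nu)/2}\Big(\frac{96Rr^2}\sigma\Big)^{(1+\nu)/2}.\end{aligned}$$
The sum of these two bounds estimates $\Omega_N(r)$. Theorem 1 with $r=5\beta$ gives (14). To obtain (15), take $B=0$ and $\nu=1$ and pass to the infimum over geometries, on which $z_N$ does not depend. ■

It remains to estimate $\beta(C)$. Let $S_p^m$ be the space of $m\times m$ matrices with the Schatten $p$-norm. Put $p^*=\max\{p,p/(p-1)\}$, with $p^*=\infty$ for $p=1,\infty$. We use the following known facts for $1<p<\infty$; see [20, Ch. 4] and, for Schatten classes, [23].

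- The constant $\beta_p$ does not increase on passing to a subspace or a quotient. A renorming with distortion $\Delta$ multiplies it by at most $\Delta$.
- For an $\ell_p$-sum of spaces, $\beta_p$ is the maximum of their constants.
- $\beta_2(X)\le c\beta_p(X)$ and $\beta_p(X)\le cp^*\beta_2(X)$.
- $\beta_p(\ell_p^m)\le p^*-1$ and $\beta_p(S_p^m)\le cp^*$.

**COROLLARY 1.** Let $C-C$ be a linear image of a central section of the unit ball of $\ell_p^m$ or $S_p^m$, where $1\le p\le\infty$. Then, for every monotone Lipschitz-continuous $A$, Algorithm 1 with the function from Lemma 1 satisfies
$$G(z_N)\le c\,\min\{p^*,\ln(2m)\}^2\,\frac{\Lambda(A)}N.$$
If $Ax=Bx+b$, the same estimate holds with $|B|$ in place of $\Lambda(A)$. For a product or a Minkowski sum of $k$ such sets, both estimates hold with the largest of the corresponding factors multiplied by $c\ln^2(2k)$.

**Proof.** The listed facts give $\beta(C)\le cp^*$. If $p^*>2+\ln m$, replace $p$ by the exponent $q$ on the same side of $2$ with $q^*=2+\ln m$. The distortion is at most $m^{|1/p-1/q|}\le e$, so $\beta(C)\le c\ln(2m)$.

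The norm of a product is an $\ell_\infty$-sum, which is within a factor $e$ of the $\ell_q$-sum with $q=2+\ln k$. Its constant is therefore at most $c\ln(2k)$ times the largest constant of the factors. A Minkowski sum is a linear image of the product. Now apply (15), or (14) with $L=0$. ■

The corollary covers cubes, simplices, sets of density matrices, and spectral-norm and nuclear-norm balls. It also covers polytopes with $m$ vertices, centrally symmetric polytopes with $2m$ facets, and linear images of all these sets.

**Remark 4.** A single fixed geometry cannot give (15). Let $C=[0,1]^m$, so that $\rho(e_1,\dots,e_m)=1$. For any geometry, Lemma 4 provides an index $i$ with $\|e_i\|^2\le96R/(\sigma m)$. The operator $Ax=x_ie_i$ then has $LR/\sigma\ge m/96$. On the other hand, $\varphi(x)=\|x\|^2=x_i^2+\|x\|_2^2/m$ shows that $\Lambda(A)\le1$.

**Remark 5.** Estimate (14) can be much smaller than $\Lambda(A)/N$. Let $C=[0,1]^m\times\{y\in\mathbb R^m:\|y\|_1\le1/2\}$ and $A(x,y)=(y,-x)$. For any geometry, Lemma 4 gives an index $i$ such that
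$$1=\big(A(0,e_i),(e_i,0)\big)\le L\,\|(0,e_i)\|\,\|(e_i,0)\|\le\frac{96LR}{\sigma\sqrt m}.$$
Thus $\Lambda(A)\ge\sqrt m/96$, whereas $|A|\le2$ and Algorithm 1 has gap $O(\ln^2(2m)/N)$. For box–simplex games with a given matrix, logarithmic dependence on the dimension was obtained in [14]. Corollary 1 needs only operator values and applies to all the sets listed above.

## LOWER BOUND ON THE COST OF ADAPTATION

We now show that the factor $\beta(C)^2$ in (15) cannot be replaced, for arbitrary $C$, by any power of the logarithm of the dimension. The operator below hides a path in a tree. The use of small offsets to conceal unexplored coordinates is standard in complexity theory; see, e.g., [24].

**THEOREM 3.** Let $n\ge3$ and $b=32n^2$. The following statement holds for the simplex with $b^n$ vertices, and also for a certain polytope in $\mathbb R^m$ with $m=n\lceil1024n^3\ln b\rceil$.

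For every deterministic or randomized method that evaluates the operator at no more than $n-1$ points of $C$ and returns $z\in C$, there is a monotone Lipschitz-continuous operator $A$ such that
$$\Lambda(A)\le37\ln n,\qquad\mathbb P\{G(z)\ge1/32\}\ge1/2.$$

**Proof.** *The feasible sets.* Put $\gamma=1/(16n)$. Consider words $\omega$ of length $n$ over an alphabet of $b$ letters, and denote by $\omega|j$ the prefix of length $j$. In both cases, $C$ will be the convex hull of points $u_\omega$. To every nonempty word $v$ of length at most $n$ we assign a linear function $\ell_v$ such that
$$\ell_v(u_\omega)=1\ \text{ if $v$ is a prefix of $\omega$},\qquad|\ell_v(u_\omega)|\le\gamma\ \text{ otherwise}. \tag{16}$$

For the simplex, the $u_\omega$ are its vertices, and $\ell_v$ is the sum of the coordinates whose indices begin with $v$.

For the second set, let $k=\lceil1024n^3\ln b\rceil$. There are $b^n$ unit vectors in $\mathbb R^k$ whose pairwise inner products have modulus at most $\gamma$. Indeed, for independent random vectors with coordinates $\pm k^{-1/2}$, Hoeffding's inequality shows that the probability of failure is less than $b^{2n}e^{-k\gamma^2/2}\le1$. For each $j$, assign distinct vectors $\xi_v$ of this family to the words $v$ of length $j$. Put $u_\omega=(\xi_{\omega|1},\dots,\xi_{\omega|n})\in\mathbb R^{nk}$. For $v$ of length $j$, let $\ell_v(x)$ be the inner product of $\xi_v$ with the $j$th block of $x$. Then (16) holds.

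*The operators.* For $s\in\mathbb R^n$, define
$$q_0(s)=1,\qquad q_j(s)=\min\{q_{j-1}(s),\,s_j+3\gamma j\},\qquad T_j(s)=q_j(s)-q_{j-1}(s).$$
For a word $\omega$, put $s_j(x)=\ell_{\omega|j}(x)$ and
$$A_\omega x=\sum_{j=1}^nT_j(s(x))\,\ell_{\omega|j}. \tag{17}$$

The map $T$ is continuous, and it is locally affine outside finitely many hyperplanes. At a point outside these hyperplanes, let $i_1<\dots<i_r$ be the indices where $q_j<q_{j-1}$. With $i_0=0$ and $h_0=0$, we have
$$(T'(s)h,g)=\sum_{l=1}^r(h_{i_l}-h_{i_{l-1}})\,g_{i_l}.$$
For $g=h$, this equals $\frac12h_{i_r}^2+\frac12\sum_l(h_{i_l}-h_{i_{l-1}})^2\ge0$. In general, its modulus is at most $[h][g]$, where $[h]=\sum_{j=1}^n|h_j-h_{j-1}|$. Integrate along segments with endpoints outside the hyperplanes and extend by continuity. It follows that $T$ is monotone and
$$(T(s)-T(s'),g)\le[s-s'][g]. \tag{18}$$
In particular, $A_\omega$ is monotone.

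*A good geometry for $A_\omega$.* Let $Qx=(s_j(x)-s_{j-1}(x))_{j=1}^n$ with $s_0(x)=0$, so that $\|Qx\|_1=[s(x)]$. By (16), for every word $\omega'$ the vector $s(u_{\omega'})$ differs from the indicator of an initial segment by at most $\gamma$ in each coordinate. Hence $\|Qx\|_1\le2+2n\gamma\le3$ on $C$.

Choose $\alpha>0$ with $\alpha\|x\|_2^2\le1$ on $C$, put $p=1+1/\ln n$, and define
$$\|x\|^2=\|Qx\|_1^2+\alpha\|x\|_2^2,\qquad\varphi(x)=\|Qx\|_p^2+\alpha\|x\|_2^2.$$
The function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex in the $p$-norm [25], and $\|\cdot\|_1\le e\|\cdot\|_p$ on $\mathbb R^n$. Thus (2) holds with $\sigma=2/(e^2\ln n)$. Also $R\le10$, and (18) allows $L=1$. Consequently, $\Lambda(A_\omega)\le5e^2\ln n\le37\ln n$.

*The information in one evaluation.* For each $x\in C$, fix a representation as a convex combination of the points $u_{\omega'}$, independently of the hidden word $\omega$. Let $\lambda_x(v)$ be the total weight of the words beginning with $v$. By (16), $|\ell_v(x)-\lambda_x(v)|\le\gamma$. Suppose that
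$$\lambda_x(\omega|t)\le\gamma. \tag{19}$$
Then $-\gamma\le s_j(x)\le2\gamma$ for all $j\ge t$. For $j>t$, it follows that
$$s_j(x)+3\gamma j\ge2\gamma+3\gamma t\ge q_t(s(x)).$$
Hence all terms of (17) with $j>t$ vanish. The remaining terms depend only on $x$ and $\omega|t$.

*The gap.* Suppose that (19) holds for $x=z$ and $t=n$. Put $u=(z+u_\omega)/2$ and $q_j=q_j(s(u))$. Then $s_j(u)-s_j(z)=1-s_j(u)$, and $s_j(u)\le q_j$ whenever $q_j<q_{j-1}$. Moreover, $q_n\le1/2+\gamma+3\gamma n\le3/4$. Therefore,
$$G(z)\ge(A_\omega u,z-u)\ge\sum_{j=1}^n(q_{j-1}-q_j)(1-q_j)\ge\int_{q_n}^1(1-\tau)\,d\tau\ge\frac1{32}. \tag{20}$$

*The choice of the word.* Fix the random seed of the method and draw $\omega$ uniformly. We may assume that the method makes exactly $n-1$ queries $x_1,\dots,x_{n-1}$, and we denote its output by $x_n$. Simulate the method, answering the $t$th query by the sum (17) truncated at $j=t$. In this simulation, $x_t$ depends only on $\omega|(t-1)$.

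Among the $b$ one-letter extensions of this prefix, at most $1/\gamma$ have $\lambda_{x_t}$-weight greater than $\gamma$. Thus (19) holds for all pairs $(x_t,t)$, $t=1,\dots,n$, with probability at least $1-n/(\gamma b)=1/2$. On this event, every simulated answer equals $A_\omega x_t$. The simulation then coincides with the true run, and (20) applies to its output. Averaging over the seed shows that some fixed $\omega$ has the required property. ■

**COROLLARY 2.** Suppose that a method for a set $C$ from Theorem 3 guarantees $\mathbb E\,G(z)\le K\Lambda(A)/N$ after $N$ evaluations, for all $N$ and all monotone Lipschitz-continuous $A$. Then
$$K\ge\frac{c\ln m}{(\ln\ln m)^2}\quad\text{for the simplex with }m=b^n\text{ vertices},$$
$$K\ge\frac{c\,m^{1/4}}{(\ln m)^{5/4}}\quad\text{for the polytope in }\mathbb R^m.$$

**Proof.** Theorem 3 with $N=n-1$ gives $K\ge(n-1)/(64\cdot37\ln n)$. It remains to express $n$ through $m$. ■

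For the operators of Theorem 3, a mirror method supplied with the right geometry reaches any fixed accuracy in $O(\ln n)$ evaluations [4]. Without that information, at least $n$ evaluations are needed to make the gap smaller than $1/32$ with probability greater than $1/2$.

## CONCLUSIONS

For monotone variational inequalities on a convex compact set, the norm, the Bregman divergence, the Lipschitz or Hölder constant, and the Hölder exponent can all be left unspecified. Algorithm 1 attains the standard estimate for the best choice of these data, with a loss of order at most $\beta(C)^2$. The loss is bounded or polylogarithmic on the sets of Corollary 1. On simplices an almost logarithmic loss is necessary, and on some polytopes a polynomial one is necessary.

The estimates concern the averaged output and the number of operator evaluations. The auxiliary step has been reduced to an explicit convex program only for the sets of Lemma 2, and an efficient implementation for matrix balls remains to be found. Other open questions are the exact cost of adaptation on a given set and the extension to pseudo-monotone operators.
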